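# A Short Proof of the Quantile-Based Sensitivity Formulas for Discontinuous Models under Explicit Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivatives of risk measures indicate which inputs of a model drive its risk. For models built from step functions, Pesenti, Millossovich and Tsanakas gave four formulas: the derivatives of Value-at-Risk and of Expected Shortfall, under a stress on the trigger of a step and under a stress on its size. We give a short, elementary proof of all four. It uses no generalised functions, no implicit differentiation and no joint density. For Value-at-Risk, it proves that the quantile is differentiable instead of assuming it. The formulas need regularity conditions that the original statements omit. Stresses on triggers must be increasing maps, stresses on sizes must give uniformly integrable difference quotients, and conditioning at a point must be well defined. For Value-at-Risk, the conditional laws must also satisfy a no-atom or a tail condition. We state these conditions and show by examples that none can be deleted.

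**Key words:** Sensitivity analysis, quantile derivatives, Value-at-Risk, Expected Shortfall, credit risk.

## 1. Introduction

Users of a stochastic model often need to know how its risk responds to a small change in one input. When risk is measured by Value-at-Risk (VaR) or Expected Shortfall (ES), the response can typically be written as a conditional expectation, and so estimated from simulations of the unperturbed model. For linear portfolios, see Gouriéroux et al. (2000) and Tasche (2001); the latter applies the implicit function theorem under assumptions on a conditional density. Hong (2009) and Hong and Liu (2009) treat losses that are Lipschitz in the perturbation, and Jiang and Fu (2015) give a more direct derivation of Hong's estimator.

Default events and contractual triggers make a loss discontinuous. Derivatives of expectations then contain a term carried by the discontinuity (Chen and Glasserman 2008, Liu and Hong 2011, Hong et al. 2014, Lakshtanov 2026). Quantiles of such losses have been studied by conditional Monte Carlo (Fu et al. 2009) and by measure-valued differentiation (Heidergott and Volk-Makarewicz 2016).

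Pesenti et al. (2025), henceforth PMT, obtain the marginal sensitivities of VaR and ES for sums of step functions of random height. These are their Theorems 1 and 2. Their proof has three components:

- two lemmas on convergence to Dirac delta functions;
- implicit differentiation of the quantile;
- a three-term decomposition of ES, handled by integration by parts, the mean value theorem and both lemmas again.

In this paper we prove the same four formulas without these components. For VaR we determine the sign of a single probability difference, and for ES we bound a single integral. A stress on a trigger changes the loss on one event only, so one exact identity yields both trigger formulas. For a stress on a step size, the ES formula is a limit under an expectation. The VaR formula holds because, in a narrow window around the quantile, the position of the loss is asymptotically uniform and independent of its rate of change.

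Several of these ideas have precedents. The sign argument is the usual way to differentiate the quantile map (van der Vaart 1998, Ch. 21). The ES bound reflects the minimisation formula of Rockafellar and Uryasev (2002). Writing a derivative as the rate of a rare change times its conditional effect is the idea of smoothed perturbation analysis (Gong and Ho 1987). Magnifying a thin boundary layer is familiar from local empirical processes (Khmaladze and Weil 2008). Our contribution is a short and complete argument assembled from these ideas, which relies only on textbook measure theory.

Read literally, the theorems of PMT are false: in Example 2 all their hypotheses hold and two of the formulas fail. Their proof evaluates densities at points and passes limits under integrals without conditions that permit this. We therefore add such conditions, summarised in the abstract and stated in Section 2. The formulas and the model are unchanged, the dependence between inputs is arbitrary, and only one confidence level is involved. We do not treat the extensions in PMT to cascade sensitivities or discrete inputs.

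Section 2 sets out the model and the two theorems. Section 3 examines the added conditions, and Section 4 concludes. The whole proof of the theorems is in Appendix A.1 and does not use Section 3.

## 2. Marginal Sensitivity Measures

### 2.1. Loss Model and Stresses

As in PMT, the loss is
$$
L=\sum_{j=1}^m g_j(\mathbf Z)\,\mathbf 1_{\{X_j\le d_j\}},\qquad \mathbf Z=(Z_1,\dots,Z_n).
$$
The triggers $X_j$ and the factors $Z_k$ have absolutely continuous marginal laws. Each $g_j$ is almost surely differentiable at $\mathbf Z$. All losses, stressed or not, are integrable.

**Definition 1 (Stress Function).** A stress function is a family of invertible maps $\kappa_\varepsilon$ of a subset of $\mathbb R$, indexed by small $\varepsilon\ge0$, with $\kappa_0$ the identity, such that:

1. for each $x$, the maps $\varepsilon\mapsto\kappa_\varepsilon(x)$ and $\varepsilon\mapsto\kappa_\varepsilon^{-1}(x)$ have derivatives $\mathfrak K(x)$ and $\mathfrak K^{-1}(x)$ at $0$;
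2. for some sign $c=c(\kappa)\in\{-1,1\}$, we have $c\,(\kappa_\varepsilon(x)-x)\ge0$ for all $x$ and $\varepsilon$.

Fix an index $i$ and a level $\alpha\in(0,1)$. The stressed loss $L_\varepsilon$ results from replacing either $X_i$ by $\kappa_\varepsilon(X_i)$ or $Z_i$ by $\kappa_\varepsilon(Z_i)$. In both cases $L_\varepsilon\to L$ almost surely as $\varepsilon\searrow0$.

Let $F_\varepsilon$ be the distribution function of $L_\varepsilon$, and let $q_u(\varepsilon)=\inf\{t:F_\varepsilon(t)\ge u\}$. Write $F=F_0$ and $q=q_\alpha(0)$. The two risk measures are
$$
\mathrm{VaR}_\alpha(L_\varepsilon)=q_\alpha(\varepsilon),\qquad 
\mathrm{ES}_\alpha(L_\varepsilon)=\frac1{1-\alpha}\int_\alpha^1q_u(\varepsilon)\,du .
$$
The marginal sensitivity $\mathcal S_{X_i}[\rho]$ or $\mathcal S_{Z_i}[\rho]$ is the right derivative of $\rho(L_\varepsilon)$ at $\varepsilon=0$.

When $Z_i$ is stressed, the chain rule gives, almost surely,
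$$
D_\varepsilon:=\frac{L_\varepsilon-L}{\varepsilon}\ \longrightarrow\ D:=\sum_{j=1}^m\mathfrak K(Z_i)\,\partial_ig_j(\mathbf Z)\,\mathbf 1_{\{X_j\le d_j\}} . \tag{1}
$$

### 2.2. Conditioning at a Point

The formulas evaluate densities and conditional expectations at single points, so versions must be fixed. The symbols $f(q)$ and $f_i(d_i)$ denote the derivatives of the distribution functions of $L$ at $q$ and of $X_i$ at $d_i$. When $X_i$ is stressed, we take it that $f_i(d_i)$ exists and that $d_i$ is in the domain of the stress.

**Definition 2 (Conditioning at a Point).** Let $I_h=(0,h]$ for $h>0$ and $I_h=(h,0]$ for $h<0$. Whenever the limits exist and are finite, set
$$
\mathbb E[W\mid L=q]=\lim_{h\to0}\mathbb E[W\mid L-q\in I_h],\qquad
\mathbb E[W\mid X_i=d_i]=\lim_{h\to0,\ ch<0}\mathbb E[W\mid X_i-d_i\in I_h].
$$
Conditional laws are defined in the same way, as weak limits.

This is the classical notion of conditioning by differentiation (Pfanzagl 1979). It returns the continuous version when there is one. The second limit is one-sided because $L$ jumps at $X_i=d_i$. We approach from the side on which the stress changes the indicator.

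### 2.3. Sensitivity Formulas

The first assumption below is a weakening of Assumption 1 of PMT. The second is their Assumption 2, which we need only for ES.

**Assumption 1.** $F$ is differentiable at $q$.

**Assumption 2.** $q_\alpha(\varepsilon)$ is differentiable at $\varepsilon=0$.

The next two concern the conditional laws in the VaR formulas, and are not needed for ES.

**Assumption 3 (Stress on $X_i$).** The laws of $L$ and of $L-c\,g_i(\mathbf Z)$ given $X_i=d_i$ exist and have no atom at $q$.

**Assumption 4 (Stress on $Z_i$).** The laws of $D_\varepsilon$ given $L-q\in I_h$

- (a) converge weakly as $(\varepsilon,h)\to(0,0)$;
- (b) satisfy $\mathbb P(|D_\varepsilon|>r\mid L-q\in I_h)\le T(r)$ for all small $\varepsilon$, all $h\ne0$ and all $r>0$, where $T$ is decreasing and integrable on $(0,\infty)$.

**Theorem 1 (Sensitivity of VaR).** *Let Assumption 1 hold with $f(q)>0$. For a stress on $Z_i$ satisfying Assumption 4,*
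$$
\mathcal S_{Z_i}[\mathrm{VaR}_\alpha]=\mathbb E\Big[\sum_{j=1}^m\mathfrak K(Z_i)\,\partial_ig_j(\mathbf Z)\,\mathbf 1_{\{X_j\le d_j\}}\ \Big|\ L=q\Big]. \tag{2}
$$
*For a stress on $X_i$ by increasing maps $\kappa_\varepsilon$, satisfying Assumption 3,*
$$
\mathcal S_{X_i}[\mathrm{VaR}_\alpha]=c\,\mathfrak K^{-1}(d_i)\,\frac{f_i(d_i)}{f(q)}\ \mathbb E\big[\mathbf 1_{\{L\le q+c\,g_i(\mathbf Z)\}}-\mathbf 1_{\{L\le q\}}\ \big|\ X_i=d_i\big]. \tag{3}
$$
*In both cases, the existence of the derivative is part of the conclusion.*

**Theorem 2 (Sensitivity of ES).** *Let Assumptions 1 and 2 hold. For a stress on $Z_i$ with $(D_\varepsilon)$ uniformly integrable,*
$$
\mathcal S_{Z_i}[\mathrm{ES}_\alpha]=\mathbb E\Big[\sum_{j=1}^m\mathfrak K(Z_i)\,\partial_ig_j(\mathbf Z)\,\mathbf 1_{\{X_j\le d_j\}}\ \Big|\ L\ge q\Big]. \tag{4}
$$
*For a stress on $X_i$ by increasing maps $\kappa_\varepsilon$, and whenever the right-hand side is defined,*
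$$
\mathcal S_{X_i}[\mathrm{ES}_\alpha]=\frac{-c\,\mathfrak K^{-1}(d_i)f_i(d_i)}{1-\alpha}\ \mathbb E\big[(L-c\,g_i(\mathbf Z)-q)_+-(L-q)_+\ \big|\ X_i=d_i\big]. \tag{5}
$$

The condition $f(q)>0$ is implicit in PMT, who divide by $f(q)$. Monotonicity of $\kappa_\varepsilon$ is implicit in the change of variables in their Lemma 1. In contrast to Tasche (2001), we need no conditional density of one input given the others. In contrast to Hong (2009), we do not assume that $F_\varepsilon$ is differentiable in $\varepsilon$.

The following example illustrates (3) and the choice of side in Definition 2.

**Example 1.** Let $L=Z_1\mathbf 1_{\{X_1\le1/2\}}$, with $X_1,Z_1$ independent and uniform on $(0,1)$. Stress $X_1$ by $\kappa_\varepsilon(x)=x-\varepsilon$, so that $c=-1$. For $\alpha=3/4$ we have $q_\alpha(\varepsilon)=1-1/(2+4\varepsilon)$, whose derivative at $0$ is $1$. To the right of the threshold $L=0$, and (3) gives $-2(\tfrac12-1)=1$. Inserting the value $L=Z_1$ taken at the threshold itself would give $-2(\tfrac14-\tfrac12)=\tfrac12$, which is wrong.

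## 3. Role of the Regularity Conditions

### 3.1. Validity at Almost Every Point

In general, a conditional expectation is determined only at almost every point. Given a moment bound, Assumptions 3 and 4 likewise exclude only null sets.

**Proposition 1 (Generic Validity).**

1. *Suppose that $|D_\varepsilon|\le K$ for all small $\varepsilon$, where $\mathbb E[K^p]<\infty$ for some $p>1$. Then Assumption 4 holds for Lebesgue-almost every $q$ with $f(q)>0$.*
2. *For Lebesgue-almost every $d_i$ with $f_i(d_i)>0$, Assumption 3 holds for all but countably many $q$.*

The moment bound also implies the uniform integrability in Theorem 2. It holds if the $g_j$ are Lipschitz, $\mathbb E|Z_i|^p<\infty$ and $|\kappa_\varepsilon(z)-z|\le C\varepsilon(1+|z|)$. This covers the reinsurance model of PMT.

### 3.2. Counterexamples

Each example below has $m=1$ and satisfies the hypotheses printed in PMT, including their Assumptions 1 and 2. In Examples 2 and 3, $X_1$ is uniform on $(0,1)$ and $d_1=1$, so that $L=g_1(\mathbf Z)$.

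**Example 2 (Uniform integrability).** Let $Z_1$ be uniform on $(0,1)$, $g_1(z)=z-\lfloor z\rfloor$ and $\kappa_\varepsilon(z)=z+\varepsilon$. Every $L_\varepsilon$ is uniform on $(0,1)$, so both sensitivities to $Z_1$ vanish. However, $D=1$, so (2) and (4) give $1$.

**Example 3 (Assumption 4).** Let $Z_1=Z_2$ be uniform on $(-1,1)$, and let $Z_3$ be independent of them and uniform on $(0,1)$. Take $g_1(\mathbf z)=z_2+(z_1-z_2)\,b(z_2,z_3)$, and stress $Z_1$ by $\kappa_\varepsilon(z)=z+\varepsilon$. Then $L=Z_2$ and $D_\varepsilon=D=b(L,Z_3)$. Let $\alpha=1/2$, so that $q=0$.

(a) Choose $b$ so that $D=\pm1$ when $L\le0$ and $D=\pm2$ when $L>0$, with a fair sign determined by $Z_3$. For $|t|<\varepsilon$ we get $F_\varepsilon(t)=\frac12+\frac t2+\frac\varepsilon4$. The VaR sensitivity is therefore $-\frac12$, although $\mathbb E[D\mid L]=0$. Only Assumption 4(a) fails.

(b) Choose $D=-|L|^{-1}\mathbf 1_{\{Z_3\le|L|\}}$, which is integrable. For $|t|<\sqrt\varepsilon$ we get
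$$
F_\varepsilon(t)=\frac12+\frac t2-\frac{t|t|}4+\frac{r^2}4,
$$
where $r>0$ solves $r^2=tr+\varepsilon$. The VaR sensitivity is again $-\frac12$, although $\mathbb E[D\mid L]=-1$. The conditional laws converge to the point mass at $0$, so only Assumption 4(b) fails.

**Example 4 (Assumption 3).** Let $X_1=Z_1$ and $Z_2$ be independent and uniform on $(-1,1)$, and let $d_1=0$. Put $g_1(\mathbf z)=2+z_1$ for $z_1\le0$, and $g_1(\mathbf z)=\frac32+z_1\operatorname{sgn}(z_2)$ otherwise. Stress $X_1$ by $\kappa_\varepsilon(x)=x-\varepsilon$ and take $\alpha=3/4$, so that $q=3/2$. For $|t|<\varepsilon$ we get $F_\varepsilon(q+t)=\alpha+(3t-\varepsilon)/4$. The VaR sensitivity is $\frac13$, whereas (3) gives $\frac12$. Both conditional laws exist, but that of $L+g_1(\mathbf Z)$ is the point mass at $q$.

**Example 5 (Monotonicity).** In Example 1, exchange the values of $\kappa_\varepsilon$ at $\frac12$ and $\frac12+\varepsilon$. The result is still a stress function, and $L_\varepsilon$ is almost surely unchanged. But now $\mathfrak K^{-1}(\frac12)=0$, so (3) and (5) wrongly give $0$.

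## 4. Conclusion

Under the conditions of Section 2, the marginal sensitivity formulas of PMT follow from two elementary facts about quantiles and a direct computation of the probability that crosses a level. The argument removes the differentiability assumption on the quantile from the VaR theorem. It also identifies the side from which one must condition on a threshold. Examples 2–5 show that the added conditions cannot simply be omitted, though we do not claim that they are necessary in every individual model.

## Appendix A. Proofs

### A.1. Proofs of the Sensitivity Formulas: Theorems 1 and 2

By Assumption 1, $F$ is continuous at $q$. Hence $\mathbb P(L=q)=0$, $F(q)=\alpha$, and $F_\varepsilon(q)\to\alpha$.

**Lemma 1.** *Let Assumption 1 hold.*

1. *Suppose that $f(q)>0$ and that, for some $s^*$ and every $s\in\mathbb R$,*
$$
\frac{F_\varepsilon(q+s\varepsilon)-\alpha}{\varepsilon}\to f(q)\,(s-s^*).
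$$
*Then $(q_\alpha(\varepsilon)-q)/\varepsilon\to s^*$.*
2. *Under Assumption 2,*
$$
(1-\alpha)\big(\mathrm{ES}_\alpha(L_\varepsilon)-\mathrm{ES}_\alpha(L)\big)=\mathbb E\big[(L_\varepsilon-q)_+-(L-q)_+\big]+o(\varepsilon).
$$

*Proof of Lemma 1.* Both claims rest on the equivalence $q_u(\varepsilon)\le t\iff u\le F_\varepsilon(t)$.

For the first, let $s_1<s^*<s_2$. For small $\varepsilon$ we have $F_\varepsilon(q+s_1\varepsilon)<\alpha<F_\varepsilon(q+s_2\varepsilon)$. Hence $q+s_1\varepsilon<q_\alpha(\varepsilon)\le q+s_2\varepsilon$.

For the second, $\mathbb E[(L_\varepsilon-q)_+]=\int_{F_\varepsilon(q)}^1(q_u(\varepsilon)-q)\,du$, so
$$
(1-\alpha)\big(\mathrm{ES}_\alpha(L_\varepsilon)-q\big)-\mathbb E[(L_\varepsilon-q)_+]=\int_\alpha^{F_\varepsilon(q)}(q_u(\varepsilon)-q)\,du .
$$
Inside the range of integration, $q_u(\varepsilon)$ lies between $q_\alpha(\varepsilon)$ and $q$. The integral is therefore bounded in modulus by $|q_\alpha(\varepsilon)-q|\,|F_\varepsilon(q)-\alpha|=O(\varepsilon)\,o(1)$. It vanishes at $\varepsilon=0$, and subtracting that case gives the claim. ∎

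*Proof of Theorems 1 and 2.*

**Part 1: Stress on $X_i$, formulas (3) and (5).** Put $h_\varepsilon=\kappa_\varepsilon^{-1}(d_i)-d_i$, so that $c\,h_\varepsilon\le0$. As $\kappa_\varepsilon$ is increasing, the stress just moves the threshold from $d_i$ to $d_i+h_\varepsilon$. Thus $L_\varepsilon=L-c\,g_i(\mathbf Z)\mathbf 1_{B_\varepsilon}$, where
$$
B_\varepsilon=\{X_i-d_i\in I_{h_\varepsilon}\},\qquad \frac{\mathbb P(B_\varepsilon)}{\varepsilon}\to\lambda:=-c\,\mathfrak K^{-1}(d_i)f_i(d_i).
$$
For any Borel function $\varphi$ of at most linear growth, it follows that
$$
\mathbb E[\varphi(L_\varepsilon)-\varphi(L)]=\mathbb P(B_\varepsilon)\ \mathbb E\big[\varphi(L-c\,g_i(\mathbf Z))-\varphi(L)\ \big|\ B_\varepsilon\big], \tag{6}
$$
where the right-hand side is read as $0$ if $\mathbb P(B_\varepsilon)=0$.

Taking $\varphi(x)=(x-q)_+$ and applying Lemma 1(2) gives (5).

Now take $\varphi(x)=\mathbf 1_{\{x\le q+s\varepsilon\}}$. The conditional expectation in (6) is then a difference of two distribution functions evaluated at $q+s\varepsilon$. By Assumption 3, these converge weakly to limits that are continuous at $q$. The difference therefore tends to the conditional expectation in (3), which we call $\Delta$. Adding $F(q+s\varepsilon)-\alpha$ to (6) and dividing by $\varepsilon$, we obtain
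$$
\frac{F_\varepsilon(q+s\varepsilon)-\alpha}{\varepsilon}\to f(q)\,s+\lambda\Delta .
$$
Lemma 1(1) with $s^*=-\lambda\Delta/f(q)$ gives (3).

**Part 2: Stress on $Z_i$, formula (4).** By (1) and $\mathbb P(L=q)=0$,
$$
\frac{(L_\varepsilon-q)_+-(L-q)_+}{\varepsilon}\to D\,\mathbf 1_{\{L\ge q\}}\quad\text{almost surely.}
$$
The left-hand side is bounded in modulus by $|D_\varepsilon|$, so the expectations converge by uniform integrability. Since $\mathbb P(L\ge q)=1-\alpha$, Lemma 1(2) gives (4).

**Part 3: Stress on $Z_i$, formula (2).** Fix $s$, and put $U_\varepsilon=(L-q)/\varepsilon$ and $V_\varepsilon=s-D_\varepsilon$. Then
$$
F_\varepsilon(q+s\varepsilon)-\alpha=\mathbb E[J_\varepsilon],\qquad J_\varepsilon=\mathbf 1_{\{U_\varepsilon\le V_\varepsilon\}}-\mathbf 1_{\{U_\varepsilon\le0\}} .
$$
By Assumption 4(a), the law of $V_\varepsilon$ given $L-q\in I_h$ converges to the law of some variable $V$. By 4(b) these laws are uniformly integrable, so their means converge too. Letting first $\varepsilon\to0$ and then $h\to0$ shows that $\mathbb E[V]=s-\mathbb E[D\mid L=q]$.

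Fix $M>3|s|$, and split $\mathbb E[J_\varepsilon]$ according to the window $G_\varepsilon=\{-M<U_\varepsilon\le M\}$.

*Inside the window.* For $u\ne0$ and any $v$ that is not an atom of $V$,
$$
\frac{\mathbb P(U_\varepsilon\in I_u,\,V_\varepsilon\le v)}{\varepsilon}
=\frac{\mathbb P(L-q\in I_{\varepsilon u})}{\varepsilon}\ \mathbb P(V_\varepsilon\le v\mid L-q\in I_{\varepsilon u})\to f(q)\,|u|\ \mathbb P(V\le v).
$$
Also $\mathbb P(G_\varepsilon)/\varepsilon\to2Mf(q)$. Hence, given $G_\varepsilon$, the pair $(U_\varepsilon,V_\varepsilon)$ converges in law to $(U,V)$, where $U$ is uniform on $(-M,M)$ and independent of $V$. Since $\mathbb P(U=V)=\mathbb P(U=0)=0$,
$$
\frac{\mathbb E[J_\varepsilon\mathbf 1_{G_\varepsilon}]}{\varepsilon}\to2Mf(q)\big(\mathbb P(U\le V)-\tfrac12\big)=f(q)\,\mathbb E\big[\max\{-M,\min\{V,M\}\}\big]. \tag{7}
$$

*Outside the window.* There, $J_\varepsilon\neq0$ forces $M\le|U_\varepsilon|\le|V_\varepsilon|$. The interval $(|U_\varepsilon|,3|U_\varepsilon|)$ has mass $\log3>1$ under $dr/r$, so
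$$
|J_\varepsilon|\,\mathbf 1_{G_\varepsilon^c}\le\int_M^\infty\mathbf 1_{\{|U_\varepsilon|<r<3|V_\varepsilon|\}}\,\frac{dr}{r}.
$$
As $F$ is bounded and differentiable at $q$, there is a constant $C$ with $\mathbb P(L-q\in I_h)\le C|h|$ for all $h$. By Assumption 4(b) with $h=\pm\varepsilon r$, the event in the integrand has probability at most $2C\varepsilon r\,T(r/3-|s|)$. Therefore
$$
\frac{\mathbb E[\,|J_\varepsilon|\mathbf 1_{G_\varepsilon^c}]}{\varepsilon}\le2C\int_M^\infty T(r/3-|s|)\,dr. \tag{8}
$$

Letting $\varepsilon\to0$ and then $M\to\infty$ in (7) and (8) yields
$$
\frac{F_\varepsilon(q+s\varepsilon)-\alpha}{\varepsilon}\to f(q)\,\mathbb E[V]=f(q)\big(s-\mathbb E[D\mid L=q]\big).
$$
Lemma 1(1) gives (2). ∎

### A.2. Proof of Generic Validity: Proposition 1

Let $W$ be integrable and write $\mathbb E[W\mid L]=w(L)$. By Lebesgue's differentiation theorem, the signed measure $w\,dF$ has derivative $wf$ almost everywhere. Hence
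$$
\lim_{h\to0}\mathbb E[W\mid L-q\in I_h]=w(q)\quad\text{for almost every $q$ with } f(q)>0. \tag{9}
$$

**Part 1.** For large $k$, let $R_k$ be the essential supremum of the family $\{|D_\varepsilon-D|:\varepsilon<1/k\}$. Then $R_k\le2K$ and $R_k\downarrow0$ by (1), so $\mathbb E[R_k\mid L]\downarrow0$ almost surely. Apply (9) to the countably many variables $K^p$, $R_k$ and $\mathbf 1_{\{D\le v\}}$, $v\in\mathbb Q$, using a regular conditional law of $D$ for the last of these. For almost every $q$ with $f(q)>0$ we obtain three facts.

- The law of $D$ given $L-q\in I_h$ converges weakly as $h\to0$.
- As $(\varepsilon,h)\to(0,0)$, we have $\limsup\mathbb E[\,|D_\varepsilon-D|\mid L-q\in I_h]\le\inf_k\mathbb E[R_k\mid L=q]=0$.
- The quantity $\mathbb E[K^p\mid L-q\in I_h]$ converges as $h\to0$ and is at most $\mathbb E[K^p]/\mathbb P(L-q\in I_h)$. It is therefore bounded by a constant $C'$ over all $h\ne0$.

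The first two facts give Assumption 4(a), by Slutsky's lemma. The third gives 4(b) with $T(r)=\min\{1,C'r^{-p}\}$, by Markov's inequality.

**Part 2.** Let $L^\circ=\sum_{j\ne i}g_j(\mathbf Z)\mathbf 1_{\{X_j\le d_j\}}$. On the events $\{X_i-d_i\in I_h\}$ with $ch<0$, the variables $L$ and $L-c\,g_i(\mathbf Z)$ equal $L^\circ$ and $L^\circ+g_i(\mathbf Z)$, in an order fixed by $c$. The latter two variables do not depend on $d_i$. Apply (9), with $X_i$ in place of $L$, to the indicators that they are at most $v$, for $v\in\mathbb Q$. This shows that both conditional laws exist for almost every $d_i$ with $f_i(d_i)>0$. Each law has at most countably many atoms. ∎

## References

Chen Z, Glasserman P (2008) Sensitivity estimates for portfolio credit derivatives using Monte Carlo. *Finance and Stochastics* 12(4):507–540.

Fu MC, Hong LJ, Hu JQ (2009) Conditional Monte Carlo estimation of quantile sensitivities. *Management Science* 55(12):2019–2027.

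Gong WB, Ho YC (1987) Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Transactions on Automatic Control* 32(10):858–866.

Gouriéroux C, Laurent JP, Scaillet O (2000) Sensitivity analysis of Values at Risk. *Journal of Empirical Finance* 7:225–245.

Heidergott B, Volk-Makarewicz W (2016) A measure-valued differentiation approach to sensitivities of quantiles. *Mathematics of Operations Research* 41(1):293–317.

Hong LJ (2009) Estimating quantile sensitivities. *Operations Research* 57(1):118–130.

Hong LJ, Juneja S, Luo J (2014) Estimating sensitivities of portfolio credit risk using Monte Carlo. *INFORMS Journal on Computing* 26(4):848–865.

Hong LJ, Liu G (2009) Simulating sensitivities of conditional value at risk. *Management Science* 55(2):281–293.

Jiang G, Fu MC (2015) On estimating quantile sensitivities via infinitesimal perturbation analysis. *Operations Research* 63(2):435–441.

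Khmaladze E, Weil W (2008) Local empirical processes near boundaries of convex bodies. *Annals of the Institute of Statistical Mathematics* 60:813–842.

Lakshtanov E (2026) Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.

Liu G, Hong LJ (2011) Kernel estimation of the Greeks for options with discontinuous payoffs. *Operations Research* 59(1):96–108.

Pesenti SM, Millossovich P, Tsanakas A (2025) Differential quantile-based sensitivity in discontinuous models. *European Journal of Operational Research*, doi:10.1016/j.ejor.2024.12.008. All numbering and comments above refer to arXiv:2310.06151, version dated 1 October 2024.

Pfanzagl J (1979) Conditional distributions as derivatives. *Annals of Probability* 7(6):1046–1050.

Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26(7):1443–1471.

Tasche D (2001) Conditional expectation as quantile derivative. arXiv:math/0104190.

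van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).
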